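# The resolution limit of semiparametric mixtures of regressions and the price of an unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far apart the components of a semiparametric mixture of regressions must be for its parameters to be estimable. One component is a centred normal law whose scale depends on the covariate and is at most one. The other is an unknown symmetric law, shifted by a location function with $|\mu|\ge s$. Under conditions that give identifiability for every $s>0$, the proportion can be estimated uniformly consistently if and only if $s\ge(\pi-o(1))/\sqrt{\log n}$. Below this limit we find the exact asymptotic minimax risks for the proportion and the location. Above it we find the minimax sup-norm rates, up to powers of $s$, for every Hölder smoothness $\alpha$ and dimension $d$. Not knowing the scale leaves the limit unchanged but worsens the rate, and it creates a regime in which the exponent $\alpha/(6\alpha+d)$ replaces $\alpha/(2\alpha+d)$. The rates are attained adaptively in the separation and the smoothness.

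**Keywords and phrases:** characteristic function, confidence band, minimax rate, semiparametric mixture, separation, switching regression.

## 1. Introduction

When unlabelled responses come partly from a baseline population and partly from one that reacts to the covariates, a two-component mixture of regressions is a natural model. Its semiparametric versions specify the baseline and ask only that the second component be symmetric. Without covariates, Bordes et al. (2006) and Hohmann and Holzmann (2013) gave conditions for identifiability. Bordes and Vandekerkhove (2010) obtained an asymptotically normal estimator, and Ma and Yao (2015) an efficient one that allows a parametric baseline. Linear covariate effects were treated by Bordes et al. (2013). Werner et al. (2020) let the proportion $p$, the location $\mu$ and an unknown baseline scale $\sigma$ be $\alpha$-Hölder functions of a $d$-dimensional covariate. They estimated all three adaptively at the sup-norm rate $(\log n/n)^{\alpha/(2\alpha+d)}$.

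These results keep $\mu$ at a fixed distance from the centre of the baseline, and at a fixed distance the unknown scale does not affect the rate. We ask how large the separation $s=\inf|\mu|$ has to be, and what the scale costs when $s$ is small. For parametric components the loss is polynomial in $s$. For two translates of a known density, Gadat et al. (2020) estimate $p$ at the rate $1/(s^2\sqrt n)$ up to a logarithm, so a separation slightly above $n^{-1/4}$ suffices. See also Heinrich and Kahn (2018) and Manole and Ho (2020). We know of no corresponding result for an unknown symmetric component.

We answer both questions for a normal baseline, under the first identifiability assumption of Werner et al. (2020): $p>1/2$, and the unknown component has a positive characteristic function. In units of the largest admissible scale, the critical separation is
$$s_n^*=\pi/\sqrt{\log n},$$
which is still about $0.93$ at $n=10^5$. Let $s=\tau s_n^*$. For $\tau<1$ no estimator of $p$ is uniformly consistent, and we compute the limiting risk. For $\tau>1$ the minimax risk is $n^{-\beta}$ up to logarithmic factors, where
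$$\beta=\begin{cases}\dfrac{\alpha(1-\tau^{-2})}{2\alpha+d}&\text{for known scale},\\[3mm] \max\left\{\dfrac{\alpha(1-\tau^{-2})}{6\alpha+d},\ \dfrac{\alpha(1-4\tau^{-2})}{2\alpha+d}\right\}&\text{for unknown scale}.\end{cases}\tag{1.1}$$
The two branches in the second line meet at $\tau^2=(22\alpha+3d)/(4\alpha)$. The least favourable component densities converge to the standard normal one, so these effects occur arbitrarily close to the homoscedastic Gaussian mixture.

Related phenomena are known in Efron's two-groups model, where the second component is an arbitrary Gaussian location mixture. There Cai and Jin (2010) and Kotekal and Gao (2024) obtain logarithmic lower bounds by matching characteristic functions at low frequencies, an idea we also use. Wang et al. (2026) build confidence intervals by checking constraints on a residual characteristic function, and show that an unknown variance lengthens adaptive intervals. In our model the rates are governed by the sign changes of a difference of two Gaussian characteristic functions.

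Section 2 fixes the model, and Section 3 quantifies its identifiability from both sides. The estimator is constructed in Section 4. Section 5 states the main results and Section 6 treats adaptation. The proofs are in Sections 7 and 8.

## 2. Two-component mixture of regressions with a normal baseline

We observe $n$ i.i.d. copies $(X_j,Y_j)$ of $(X,Y)$. The covariate has a density $\ell\ge\ell_->0$ on $I=[0,1]^d$. Given $X=x$, the response has density
$$\big(1-p(x)\big)\phi_{\sigma(x)}(y)+p(x)f_x\big(y-\mu(x)\big),\tag{2.1}$$
where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density and $\phi=\phi_1$. We write $\vartheta=(p,\sigma,\mu,(f_x))$, denote the characteristic function of (2.1) by $\varphi_\vartheta(t|x)$, and put $\widehat f(t)=\int e^{ity}f(y)\,dy$.

Fix $\alpha,L>0$ and let $m=\lceil\alpha\rceil-1$. A function belongs to $\mathcal H(\alpha,L)$ if its derivatives of orders $1,\dots,m$ are bounded by $L$ on $I$ and those of order $m$ are $(\alpha-m)$-Hölder with constant $L$. Fix also $1/2<p_-<p_+<1$, $0<\sigma_-<1$, $M\ge1$ and $V>1$. For $s\ge0$, let $\Gamma(s)$ be the set of parameters satisfying the following assumption.

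**Assumption 1.**

- **(M1)** $p,\sigma,\mu\in\mathcal H(\alpha,L)$, with $p_-\le p\le p_+$, $\sigma_-\le\sigma\le1$ and $s\le|\mu|\le M$.
- **(M2)** The map $(x,y)\mapsto f_x(y)$ is measurable. Each $f_x$ is an even density with a finite third moment, variance at most $V$, and $\widehat f_x>0$.

The submodel with known scale is $\Gamma^\circ(s)=\{\vartheta\in\Gamma(s):\sigma\equiv1\}$. For $\xi\in\{p,\sigma,\mu\}$ let
$$R_n(\xi,s)=\inf_{\hat\xi}\sup_{\vartheta\in\Gamma(s)}\mathbb E_\vartheta\sup_{x\in I}|\hat\xi(x)-\xi(x)|,$$
and define $R_n^\circ$ in the same way from $\Gamma^\circ(s)$. Expectations are outer expectations where necessary. Our estimators do not use $\ell$, and our lower bounds hold for each $\ell$. Unless stated otherwise, the positive constants $c,C,K,\dots$ depend only on $d$, $\ell_-$ and the quantities just fixed.

## 3. Quantitative identifiability

Let $\vartheta_a,\vartheta_b\in\Gamma(0)$ have location functions $a$ and $b$. With $q_i=1-p_i$, put
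$$\delta=b-a,\qquad\lambda=\log(q_b/q_a),\qquad v=(\sigma_b^2-\sigma_a^2)/2.$$
Then $\Delta(x)=\max\{|\delta(x)|,|\lambda(x)|,|v(x)|\}$ is equivalent to the Euclidean distance between the two values of $(p,\sigma,\mu)(x)$. Suppressing $x$, write
$$\Psi(t)=\varphi_{\vartheta_b}(t|x)-\varphi_{\vartheta_a}(t|x),\qquad A_i=p_i\widehat f_i,\qquad D(t)=q_be^{-\sigma_b^2t^2/2}-q_ae^{-\sigma_a^2t^2/2}.$$
For every real $u$,
$$\Im\big(e^{-iu}\Psi(t)\big)=-D(t)\sin u+A_b(t)\sin(bt-u)+A_a(t)\sin(u-at).\tag{3.1}$$

The choice $u=at$ gives the identity behind the identifiability proof of Werner et al. (2020). We let $u$ range over $[at,bt]$. The last two terms are then nonnegative as long as $\delta t\le\pi$, whatever the unknown densities are. If the mixtures agree, it follows that $D(t)\sin u\ge0$.

With equal scales $D$ does not change sign, and a contradiction appears near $t=\pi/b$. With unequal scales $D$ can change sign once on $(0,\infty)$, and it may do so at this frequency. The contradiction must then be found near $2\pi/b$, or in the short window $(\pi/b,\pi/a)$, where it is only of third order in $\delta$. The next two results make this precise.

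**Proposition 3.1** (Stability)**.** *There is a constant $K_1$ with the following property. Let $0<s\le1/2$, and let $x_0\in I$ satisfy $\max\{|a(x_0)|,|b(x_0)|\}\ge s$ and $\Delta:=\Delta(x_0)>0$. Let $Q\subset I$ be a cube containing $x_0$ with side $h\le s^{K_1}\Delta^{1/\alpha'}$. Here $\alpha'=\min(\alpha,1)$, and $\alpha'=\alpha$ is also allowed if $x_0$ maximizes $\Delta(\cdot)$. Let $\langle\cdot\rangle$ be the average over $x$ under any probability measure on $Q$, and put*
$$\varepsilon=\sup_t\big|\big\langle\Psi_x(t(x))\big\rangle\big|,$$
*where $t$ runs over polynomials of degree at most $m$ with coefficients bounded by $s^{-K_1}$. Then*
$$\varepsilon\ge cs^9\max\big\{\Delta e^{-2\pi^2/s^2},\ \Delta^3e^{-\pi^2/(2s^2)}\big\}.$$
*If $\sigma_a\equiv\sigma_b$, then also $\varepsilon\ge cs^3\Delta e^{-\pi^2/(2s^2)}$.*

For the converse, fix $p_*\in(p_-,p_+)$. For numbers $a>0$ and $0<\bar\rho\le p_*/p_--1$, set
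$$S=\frac{\pi}{a(1+\bar\rho)},\qquad\gamma=\begin{cases}e^{-S^2/2}&\text{for known scale},\\ \bar\rho^2e^{-S^2/2}+e^{-2S^2}&\text{for unknown scale}.\end{cases}$$
In the second case we also require $\bar\rho\le1/4$.

**Proposition 3.2** (Nearly indistinguishable mixtures)**.** *There is $a_0>0$ such that for $a\le a_0$ and $0\le\rho\le\bar\rho$ there are parameters $\vartheta_a^\rho,\vartheta_b^\rho$, constant in $x$, with $\vartheta_a^0=\vartheta_b^0$. They belong to $\Gamma^\circ(a)$ for known scale and to $\Gamma(a)$ for unknown scale, and have the following properties.*

*(i) The locations are $a$ and $b=a(1+\rho)$. The proportions differ by $(1+o(1))p_*\rho/(1+\rho)$. For unknown scale, the scales differ by at least $ca^2\rho$.*

*(ii) The mixture densities satisfy $\int(\sqrt{g_a}-\sqrt{g_b})^2\le CS^6\bar\rho^2\gamma^2$.*

*(iii) Each derivative in $\rho$ of the proportions, the scales and $(1+|y|)^6f_i(y)$ is bounded uniformly in $a,\bar\rho,\rho,y$. Moreover, $\sup_y(1+|y|)^6|f_i(y)-\phi(y)|=o(1)$.*

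*The constants may depend on $p_*$, and $o(1)$ refers to $a\to0$, uniformly in $\rho$ and $\bar\rho$.*

## 4. Estimation methodology

Proposition 3.1 suggests matching local empirical characteristic functions at frequencies that vary polynomially with the covariate. We do this on all dyadic cubes at once, in the manner of the multiresolution criterion of Davies and Kovac (2001).

Let $\mathcal Q_n$ consist of the dyadic subcubes of $I$ with volume $|Q|\ge1/n$, and let $N_Q$ count the $X_j$ in $Q$. Let $\mathcal T_n$ consist of the polynomials of degree at most $m$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. With $C_0=12\binom{m+d}{d}+12$, define $\mathcal C_n$ as the set of all $\vartheta$ for which
$$\Big|\sum_{X_j\in Q}\Big(e^{it(X_j)Y_j}-\varphi_\vartheta\big(t(X_j)|X_j\big)\Big)\Big|\le\sqrt{C_0N_Q\log n},\qquad Q\in\mathcal Q_n,\ t\in\mathcal T_n.\tag{4.1}$$
Given a class $\Gamma\subset\Gamma(0)$, the infimum and supremum of $\xi(x)$ over $\mathcal C_n\cap\Gamma$ form a band. The estimator $\hat\xi^{\,\Gamma}$ is its midpoint, or a fixed admissible function if the intersection is empty. We make no claim about its computational cost.

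**Lemma 4.1.** *Let $n\ge3$ and $\vartheta\in\Gamma(0)$. With probability at least $1-10n^{-2}$, we have $\vartheta\in\mathcal C_n$, and every dyadic cube $Q\subset I$ carries a probability measure under which*
$$\big|\big\langle\Psi_x(t(x))\big\rangle\big|\le C\sqrt{\frac{\log n}{n|Q|}}\tag{4.2}$$
*for all $\vartheta_a,\vartheta_b\in\mathcal C_n\cap\Gamma(0)$ and all polynomials $t$ of degree at most $m$ with coefficients bounded by $n$.*

In particular, the band built from $\Gamma(0)$ is an honest confidence band even if $\mu$ has zeros.

## 5. Optimal rates of convergence in the supremum norm

Define
$$r_n(s)=\min\Big\{\Big(\frac{e^{4\pi^2/s^2}\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\ \Big(\frac{e^{\pi^2/s^2}\log n}{n}\Big)^{\frac{\alpha}{6\alpha+d}},\ 1\Big\},$$
$$r_n^\circ(s)=\min\Big\{\Big(\frac{e^{\pi^2/s^2}\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\ 1\Big\}.$$

**Theorem 5.1** (Main result: Rates as a function of the separation)**.** *There are constants $K$, $n_0$ and $s_0\in(0,1/2]$ such that for all $n\ge n_0$ and $0<s\le s_0$,*
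$$s^Kr_n(s)\le R_n(\xi,s)\le s^{-K}r_n(s),\qquad\xi\in\{p,\sigma,\mu\},$$
$$s^Kr_n^\circ(s)\le R_n^\circ(\xi,s)\le s^{-K}r_n^\circ(s),\qquad\xi\in\{p,\mu\}.$$
*The upper bounds hold for all $s\le1/2$. They are attained by $\hat\xi^{\,\Gamma(0)}$ and $\hat\xi^{\,\Gamma^\circ(0)}$ respectively, which do not depend on $s$, and they also bound the expected maximal widths of the corresponding bands.*

We have not determined the exact power of $s$. For $s=\tau s_n^*$ it contributes only a power of $\log n$, and (1.1) follows. For fixed $s$ we recover the rate of Werner et al. (2020) in the present setting, now uniformly in $(f_x)$ and without smoothness of $\ell$ or of $x\mapsto f_x$.

Below the resolution limit the constants can be found exactly.

**Theorem 5.2** (Main result: Exact risk below the limit)**.** *Let $s_n\ge0$ satisfy $s_n/s_n^*\to\tau\in[0,1]$, and put $\tau'=\max(\tau,p_-/p_+)$. Then*
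$$R_n(p,s_n)\to\frac{p_+}{2}(1-\tau'),\qquad\sqrt{\log n}\;R_n(\mu,s_n)\to\frac\pi2(1-\tau').$$
*The same limits hold for $R_n^\circ$.*

By monotonicity in $s$, uniformly consistent estimation of $p$ is thus possible if and only if $\liminf s_n\sqrt{\log n}\ge\pi$. For $\tau\le p_-/p_+$ the limiting risk equals that of the constant guess $(p_-+p_+)/2$.

*Remark 1.* The lower bounds do not exploit roughness of the nuisance parameter. By Proposition 3.2 (iii), their proofs use only functions $x\mapsto f_x(y)$ that are $\alpha$-Hölder with constant $C(1+|y|)^{-6}$. They therefore hold under the smoothness assumptions of Werner et al. (2020).

*Remark 2.* Exact identification needs a positive characteristic function only at the true parameter (Werner et al., 2020, Remark 1). At finite $n$ it matters that the competitor is constrained as well. If we take $W=\mathbb 1_{[2S,\infty)}$ in the unknown-scale proof of Proposition 3.2, then $\widehat f_b$ stays positive, $f_a$ is merely an even density, and (ii) holds with $\gamma=e^{-2S^2}$. So for every $\tau<2$, some member of $\Gamma(\tau s_n^*)$ is asymptotically indistinguishable from a symmetric competitor whose proportion differs by an amount bounded away from zero.

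## 6. Adaptive estimation

Let the smoothness be known only to lie in $[\alpha_-,\alpha_+]\subset(0,\infty)$, and indicate it by a subscript. Build $\mathcal C_n$ with the degree belonging to $\alpha_+$. Let $\hat\alpha$ be the supremum of those $\alpha\in[\alpha_-,\alpha_+]$ for which $\mathcal C_n\cap\Gamma_\alpha(0)$ is nonempty. Choose a member of one of these sets with index at least $\hat\alpha-1/\log n$, and denote its components by $\hat\xi^{\rm ad}$. If all the sets are empty, choose a fixed admissible parameter.

**Theorem 6.1** (Adaptive rate of convergence)**.** *There are $K$ and $n_0$ such that for all $n\ge n_0$, $\alpha\in[\alpha_-,\alpha_+]$, $0<s\le1/2$ and $\xi\in\{p,\sigma,\mu\}$,*
$$\sup_{\vartheta\in\Gamma_\alpha(s)}\mathbb E_\vartheta\|\hat\xi^{\rm ad}-\xi\|_\infty\le s^{-K}r_{n,\alpha}(s).$$
*The analogous statement holds for known scale.*

## 7. Proofs for Sections 3 and 4

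### 7.1. Proof of Proposition 3.1

After exchanging the labels and replacing $Y$ by $-Y$ if necessary, we have $b(x_0)\ge\max\{s,|a(x_0)|\}$. Note that $\Delta\le C$. Put $z=c_0s$. The constants below do not depend on $c_0$. We take $c_0$ small enough for the finitely many comparisons in which a power of $z$ absorbs a constant, and then take $K_1$ large.

*Localization.* The functions $\delta,\lambda,v$ lie in a fixed $\alpha$-Hölder ball, so they oscillate by at most $Ch^{\min(\alpha,1)}$ on $Q$. Suppose that $\alpha>1$ and that $x_0$ maximizes $\Delta(\cdot)$. Their Taylor polynomials at any $x\in I$ are then bounded by $C\Delta$ on a subcube of $I$ of side $\min(1,\Delta^{1/\alpha})$ containing $x$. Markov's inequality for polynomials bounds their gradients at $x$ by $C\Delta^{1-1/\alpha}$. For both choices of $\alpha'$ we thus obtain
$$\operatorname{osc}_Q\delta,\ \operatorname{osc}_Q\lambda,\ \operatorname{osc}_Qv\le z^{10}\Delta,\qquad\operatorname{osc}_Qa,\ \operatorname{osc}_Qb\le z^{10}.\tag{7.1}$$

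In particular $b\ge s-z^{10}\ge s/2$ on $Q$, and $1/b$ has Hölder norm at most $Cs^{-m-2}$ there. Its Taylor polynomial $t_0$ of degree $m$ at $x_0$ satisfies
$$|bt_0-1|\le Cs^{-m-2}h^\alpha\le z^{10}\Delta\quad\text{on }Q.\tag{7.2}$$
Every frequency used below is a constant or a bounded multiple of $t_0$, so its coefficients are bounded by $s^{-K_1}$.

Let $\Lambda_x(t)=\lambda(x)-v(x)t^2$ be the logarithm of the ratio of the two terms in $D_x(t)$. By the mean value theorem,
$$\operatorname{sign}D=\operatorname{sign}\Lambda,\qquad(1-p_+)e^{-t^2/2}|\Lambda|\le|D|\le|\Lambda|.\tag{7.3}$$
By (7.1) and (7.2), $t_0(x)/t_0(x_0)=1+O(z^9)$ on $Q$. Hence every constant multiple $t$ of $t_0$ with $0<t\le1/z$ on $Q$ satisfies
$$\big|\Lambda_x(t(x))-\Lambda_{x_0}(t(x_0))\big|\le z^6\Delta,\qquad x\in Q.\tag{7.4}$$

Fix $\kappa\in(p_+/p_-,2)$, which is possible because $p_->1/2$. In the first two cases below we show $\varepsilon\ge cs\Delta$, which implies all the assertions.

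*Case 1: $a(x_0)<b(x_0)/\kappa$.* Take $u=0$ and a small constant $t>0$. Since $p_i(1-Vt^2/2)\le A_i\le p_i$, the right side of (3.1) is, throughout $Q$, at least
$$t\big[p_-(1-Ct^2)b-p_+(b/\kappa+2z^{10})\big]\ge cs.$$

*Case 2: $\delta(x_0)\le z^2\Delta$ or $\max\{|\lambda(x_0)|,|v(x_0)|\}\le z\Delta$.* Let $c_1=1/(4MV)$. For $j=1,2$ take $u=jc_1b(x_0)$ and $t=ut_0$. On $Q$ we have $t=jc_1(1+O(z))$, $A_a\ge1/4$ and $|\delta t|\le2$, while $\sin u\ge cs$. By (7.2), the right side of (3.1) equals
$$-D(t)\sin u+A_a(t)\sin(\delta t)+O(z^{10}\Delta).$$

Under the first alternative, $\max\{|\lambda(x_0)|,|v(x_0)|\}=\Delta$, so $|\Lambda_{x_0}(t(x_0))|\ge c\Delta$ for one of the two values of $j$. By (7.3) and (7.4), the first term then has constant sign and modulus at least $cs\Delta$ on $Q$. The rest is $O(z^2\Delta)$. Under the second alternative, $\delta(x_0)=\Delta$. The second term is then at least $c\Delta$, and the rest is $O(z\Delta)$.

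*Case 3: neither Case 1 nor Case 2 holds.* Put $\zeta=z^3\Delta$. For $\omega\in[\pi/2,2\pi+z^2]$ and $j\in\{2,3\}$, let $t=t_{\omega,j}=\omega(1+j\zeta)t_0$. On $Q$ we have
$$\frac{z^2\Delta}{2M}\le\frac\delta b\le1-\frac1\kappa+z.$$
Together with (7.2) and $\kappa<2$, this gives
$$\omega(1+\zeta)\le bt\le\omega(1+4\zeta),\qquad at\le\omega(1-\zeta),\qquad\delta t\le\pi.$$
Moreover, $c\le t\le1/z$ and $t^2\le\omega^2/s^2+C$. If $|u-\omega|\le\zeta$, both $bt-u$ and $u-at$ therefore lie in $[0,\pi]$. Averaging (3.1) yields
$$\varepsilon\ge-\big\langle D_x(t_{\omega,j}(x))\big\rangle\sin u,\qquad|u-\omega|\le\zeta.\tag{7.5}$$

*The linear bounds.* Take $j=2$ and $u=\omega$. Let $\Lambda_1,\Lambda_2,\Lambda_3$ be the values of $\Lambda_{x_0}(t_{\omega,2}(x_0))$ at $\omega=\pi/2$, $3\pi/2$ and $2\pi+z^2$. This quantity is affine in $\omega^2$, and one of its coefficients has modulus at least $cz\Delta$. Since $\Lambda_2$ is a convex combination of $\Lambda_1$ and $\Lambda_3$ with weights bounded away from zero,
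$$\max(-\Lambda_1,\Lambda_2,-\Lambda_3)\ge c\max(|\Lambda_1|,|\Lambda_3|)\ge cz\Delta.$$
The three values of $\sin\omega$ have signs $+,-,+$ and modulus at least $z^2/2$. Thus (7.3)–(7.5) give $\varepsilon\ge cz^3\Delta e^{-2\pi^2/s^2}$.

If $v\equiv0$, use $\omega=\pi/2$ when $\lambda(x_0)<0$ and $\omega=\pi+z^2$ when $\lambda(x_0)>0$. This gives $\varepsilon\ge cz^3\Delta e^{-\pi^2/(2s^2)}$.

*The cubic bound.* Write $t_j=t_{\pi,j}$. Taking $u=\pi\pm\zeta$ in (7.5) gives
$$\big|\big\langle D_x(t_j(x))\big\rangle\big|\le2\varepsilon/\zeta,\qquad j=2,3.\tag{7.6}$$
If $|\Lambda_{x_0}(t_2(x_0))|\ge z^5\Delta$, then (7.3), (7.4) and (7.6) imply $\varepsilon\ge cz^8\Delta^2e^{-\pi^2/(2s^2)}$, which suffices.

Otherwise $|v(x_0)|\ge z^3\Delta/2$, because $t_2\le1/z$ and $\max\{|\lambda(x_0)|,|v(x_0)|\}>z\Delta$. So $v$ has constant sign on $Q$, with $|v|\ge z^3\Delta/4$. For $x\in Q$ and $t_2(x)\le t\le t_3(x)$,
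$$|\Lambda_x(t)|\le2z^5\Delta+2\zeta z^{-2}|v(x)|\le Cz|v(x)|.$$
Consequently the bracket in
$$\partial_tD(t)=-t\,q_ae^{-\sigma_a^2t^2/2}\big[2v+\sigma_b^2(e^{\Lambda(t)}-1)\big]$$
has the sign of $v$ and modulus at least $|v|$. Since $t_3-t_2\ge c\zeta$, the difference $D_x(t_2(x))-D_x(t_3(x))$ has constant sign on $Q$ and modulus at least $c\zeta z^3\Delta e^{-\pi^2/(2s^2)}$. Now (7.6) yields $\varepsilon\ge cz^9\Delta^3e^{-\pi^2/(2s^2)}$. □

### 7.2. Proof of Proposition 3.2

Let $U_r$ be the uniform density on $[-r,r]$. Put
$$b=a(1+\rho),\qquad\delta=a\rho,\qquad p_a=p_*,\qquad p_b=p_*/(1+\rho).$$
These proportions will be adjusted slightly in Step 4. Since $p_aa=p_bb$, we have almost everywhere
$$p_aU_b(\cdot-a)-p_bU_a(\cdot-b)=\rho p_bU_\delta.\tag{7.7}$$
Bordes et al. (2006) used an identity of this kind to show that a uniform baseline can destroy identifiability. We convolve it with a kernel that makes the right side nearly a difference of two normal baselines, and then restore the positivity constraints.

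We will use the number $\eta=\exp\{-4/(a\bar\rho)^2\}$. It satisfies
$$\eta\le\bar\rho^2\gamma^2.\tag{7.8}$$
Indeed, $\exp\{-1/(a\bar\rho)^2\}\le\bar\rho^2$, while $3/(a\bar\rho)^2=3S^2(1+\bar\rho)^2/(\pi\bar\rho)^2$ is at least $S^2$ for $\bar\rho\le1$ and at least $4S^2$ for $\bar\rho\le1/4$.

*Step 1: the baselines.* With $q_i=1-p_i$ we have $\lambda=\log(q_b/q_a)\asymp\rho$. Set $\sigma_b=1$. For known scale set $\sigma_a=1$, so that $\Lambda(t)=\lambda$. For unknown scale set $\sigma_a^2=1-2\lambda a^2/\pi^2$, so that
$$\Lambda(t)=\lambda(1-a^2t^2/\pi^2).$$
The function $E=D/D(0)=D/(\rho p_b)$ is the Fourier transform of
$$g_0=(q_b\phi-q_a\phi_{\sigma_a})/(\rho p_b).$$
Since $D$ vanishes identically at $\rho=0$, the function $E$ extends smoothly to $\rho=0$. For small $a_0$, each of its partial derivatives in $(\rho,t)$ is bounded by a constant times $e^{-0.48t^2}$. The inequalities below extend to $\rho=0$ by continuity.

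For $y\ge0$ and small $a_0$,
$$-\rho p_b\,g_0'(y)\ge y\phi(y)\big(q_b-q_a\sigma_a^{-3}\big)\ge0.\tag{7.9}$$

*Step 2: approximate deconvolution.* Let $\chi$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-3,3]$ and supported in $[-3.1,3.1]$. With $\operatorname{sinc}t=(\sin t)/t$, define even Schwartz functions $k$ and $w$ by
$$\widehat k(t)=E(t)\frac{\chi(\delta t)}{\operatorname{sinc}(\delta t)},\qquad w=g_0-k*U_\delta.$$
The transform $\widehat w(t)=E(t)(1-\chi(\delta t))$ vanishes for $|t|\le3/\delta$. Fourier inversion, integration by parts and the bounds of Step 1 therefore give
$$|w(y)|+|w'(y)|\le C\eta(1+|y|)^{-7}.$$
Differentiating $k*U_\delta=g_0-w$ and telescoping, we find for $y\ge0$ that
$$k(y)=-2\delta\sum_{j\ge0}(g_0-w)'\big(y+(2j+1)\delta\big)\ge-C\eta(1+y)^{-6},$$
where we used (7.9).

The even functions $F_a=p_a\,k*U_b$ and $F_b=p_b\,k*U_a$ thus have integrals $p_a$ and $p_b$, and both are at least $-C\eta(1+|y|)^{-6}$. By (7.7),
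$$\big[q_b\phi+F_b(\cdot-b)\big]-\big[q_a\phi_{\sigma_a}+F_a(\cdot-a)\big]=\rho p_bw.\tag{7.10}$$

*Step 3: signs of the transforms.* Let $\bar\sigma$ be the value of $\sigma_a$ at $\rho=\bar\rho$. Then $(1-\bar\sigma^2)S^2\le C$, and the mean value theorem gives
$$|E(t)|\le C|\Lambda(t)/\lambda|\,e^{-\bar\sigma^2t^2/2}.$$
For $t>0$, wherever they are nonzero, $\widehat F_a$ and $\widehat F_b$ have the signs of $\Lambda(t)\sin(bt)$ and $\Lambda(t)\sin(at)$.

For known scale, both are nonnegative on $[0,S]$. For unknown scale, $\widehat F_b\ge0$ on $[0,2S]$, and so is $\widehat F_a$ except on $[\pi/b,\pi/a]\subset[S,2S]$. On that interval both $\Lambda(t)/\lambda$ and $\sin(bt)$ are $O(\bar\rho)$. Hence
$$\widehat F_i(t)\ge-CW(t)\,t^2e^{-\bar\sigma^2t^2/2},\qquad t\ge0,\tag{7.11}$$
where $W=\mathbb 1_{[S,\infty)}$ for known scale and $W=\bar\rho^2\mathbb 1_{[S,\infty)}+\mathbb 1_{[2S,\infty)}$ for unknown scale.

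*Step 4: restoring positivity.* Put $\nu(r)=W(r)r^3e^{-\bar\sigma^2r^2/2}$, so that $\int_0^\infty(1+r)\nu(r)\,dr\le CS^3\gamma$. Define
$$G_1(y)=\phi(y)\int_0^\infty(1+\cos ry)\,\nu(r)\,dr,\qquad G_2(y)=\eta(1+y^2)^{-3}.$$
Both functions are even, nonnegative and independent of $\rho$, and both have strictly positive Fourier transforms. Since $W$ is nondecreasing, for $t\ge S$ we have
$$\widehat G_1(t)\ge\frac12\int_t^{t+1/t}e^{-(t-r)^2/2}\nu(r)\,dr\ge cW(t)\,t^2e^{-\bar\sigma^2t^2/2}.$$
Let $G=C_2(G_1+G_2)$ with a large constant $C_2$. By Step 2 and (7.11), $F_i+G$ is nonnegative and has a strictly positive transform.

With $m_G=\int G\le CS^3\gamma=o(1)$, let $\vartheta_i^\rho$, for $i\in\{a,b\}$, have location $i$, scale $\sigma_i$,
$$\text{proportion }\ \frac{p_i+m_G}{1+m_G},\qquad\text{and density }\ f_i=\frac{F_i+G}{p_i+m_G}.$$
Property (i) is immediate, and the two parameters agree at $\rho=0$. The derivative bounds in (iii) follow from Step 1 by Fourier inversion.

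Since $(1-\sigma_a^2)/\rho=O(a^2)$, we have $\widehat F_i/p_i\to e^{-t^2/2}$ in the Schwartz space as $a\to0$, uniformly in $\rho$. Together with $G(y)\le CS^3\gamma(1+|y|)^{-6}$, this proves the rest of (iii). In particular $f_i$ has a finite third moment and its variance tends to $1<V$. Assumption 1 therefore holds for small $a_0$.

*Step 5: the Hellinger distance.* By (7.10),
$$(1+m_G)(g_b-g_a)=\rho p_bw+G(\cdot-b)-G(\cdot-a).$$
Write $g_b-g_a=d_1+d_2$, where $d_1$ is the contribution of $G_1$. Then $\int|d_2|\le C\eta$. From $|G_1'(y)|\le CS^3\gamma(1+|y|)\phi(y)$ and $b\le1$ we get
$$|d_1(y)|\le C\bar\rho S^3\gamma\,(1+|y|)e^{|y|}\phi(y).$$
Also $g_b\ge c\phi$. Splitting the integral according to whether $|d_1|\ge|d_2|$, and using (7.8), we obtain
$$\int(\sqrt{g_a}-\sqrt{g_b})^2\le\int\frac{(g_b-g_a)^2}{g_a+g_b}\le4\int\frac{d_1^2}{g_b}+2\int|d_2|\le CS^6\bar\rho^2\gamma^2.\qquad\square$$

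### 7.3. Proof of Lemma 4.1

Conditionally on the design, apply Hoeffding's inequality to the real and imaginary parts. Each inequality in (4.1) fails with probability at most $4n^{-C_0/4}$. There are at most $2n\cdot n^{3\binom{m+d}{d}}$ of them, so $\mathbb P_\vartheta(\vartheta\notin\mathcal C_n)\le8n^{-2}$.

By Chernoff's bound, with probability at least $1-2n^{-2}$ we have $N_Q\ge\ell_-n|Q|/2$ for all $Q\in\mathcal Q_n$ with $\ell_-n|Q|\ge24\log n$. On these cubes use the empirical design measure. For $t\in\mathcal T_n$, (4.2) follows from (4.1). Rounding the coefficients of any other $t$ costs $O(1/n)$, since the characteristic functions are uniformly Lipschitz. On all smaller cubes (4.2) holds for any measure, because $|\Psi|\le2$. □

## 8. Proofs of Theorems 5.1, 5.2 and 6.1

All upper bounds are proved on the event of Lemma 4.1. Its complement contributes $O(n^{-2})$ to the risks, which is negligible.

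### 8.1. Proof of Theorem 5.1

*Upper bounds.* If $s<1/\sqrt{\log n}$, then $r_n(s)=r_n^\circ(s)=1$, and the bounds hold because the errors are bounded. Otherwise $s^{-K_1}\le n$ for $n\ge n_0$.

Compare the true parameter in $\Gamma(s)$ with any member of $\mathcal C_n\cap\Gamma(0)$. Let $x_0$ maximize $\Delta(\cdot)$, and assume $\Delta=\Delta(x_0)>0$. Let $Q\ni x_0$ be a largest dyadic cube allowed in Proposition 3.1 with $\alpha'=\alpha$, so that $|Q|\ge cs^{K_1d}\Delta^{d/\alpha}$. Combining that proposition with (4.2) gives, for some constant $K'$,
$$\Delta^{2+d/\alpha}\le s^{-K'}e^{4\pi^2/s^2}\frac{\log n}{n},\qquad\Delta^{6+d/\alpha}\le s^{-K'}e^{\pi^2/s^2}\frac{\log n}{n}.\tag{8.1}$$
Within $\Gamma^\circ(0)$, the first inequality holds with $e^{\pi^2/s^2}$ in place of $e^{4\pi^2/s^2}$. Since also $\Delta\le C$, this bounds both the widths of the bands and the errors of their midpoints.

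*Lower bounds.* Use Proposition 3.2 with $p_*=(p_-+p_+)/2$ and $a=s\le a_0$. Write $r$ for $r_n(s)$ or $r_n^\circ(s)$, as appropriate. Set
$$\bar\rho=s^{K_2}r,\qquad N=\lfloor(c_2/\bar\rho)^{1/\alpha}\rfloor,\qquad J=N^d,$$
with $c_2$ small and then $K_2$ large. Then $\bar\rho$ is admissible, $\bar\rho\le s^2$, and $N\ge\max(2,r^{-1/\alpha})$.

Partition $I$ into $J$ cubes of side $1/N$ with centres $x_j$. Let $\psi$ be smooth and compactly supported in $(-1/2,1/2)^d$, with $0\le\psi\le1=\psi(0)$, and put
$$\rho(x)=\bar\rho\sum_j\psi\big(N(x-x_j)\big).$$
For $\iota\in\{a,b\}^J$, use the parameter $\vartheta_{\iota_j}^{\rho(x)}$ on the $j$th cube. The two families agree at $\rho=0$, and $\bar\rho N^\alpha\le c_2$. By Proposition 3.2 (iii), all $2^J$ parameters therefore lie in $\Gamma(s)$, respectively $\Gamma^\circ(s)$, when $c_2$ is small.

Let $H^2$ be the bound in Proposition 3.2 (ii), which is at most $1$ for small $s_0$. Since $\bar\rho\le s^2$, we have $S^2\ge\pi^2/s^2-C$. The definition of $r$ and the inequality $1/J\le C\bar\rho^{d/\alpha}$ now give
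$$nH^2/J\le Cs^{2K_2-6}\log n.$$
Also $\log J\ge cs^2\log n$. For $s^2\log n\le8\pi^2$ this follows from $J\ge2$. Otherwise it follows from $r\le(n^{-1/2}\log n)^{\alpha/(2\alpha+d)}$. The constants in these two bounds do not depend on $K_2$, so we can ensure
$$nH^2/J\le\tfrac18\log J.$$

Give $\iota$ the uniform prior and condition on the design. At least $J/2$ cubes contain at most $2n/J$ observations. The Bayes error of a test between two equally likely laws is at least one quarter of their squared Hellinger affinity. On each such cube, the Bayes error for $\iota_j$ is thus at least
$$\tfrac14(1-H^2/2)^{4n/J}\ge\tfrac14e^{-4nH^2/J}\ge\tfrac14J^{-1/2}.$$
The experiments on different cubes are independent. Hence no procedure recovers $\iota$ with probability larger than $(1-J^{-1/2}/4)^{J/2}\le e^{-1/8}$.

At each $x_j$, the two possible values of $\xi$ differ by at least $cs^2\bar\rho$. An estimator whose sup-norm error is less than half of this recovers $\iota$. The minimax risk is therefore at least $cs^{K_2+2}r$. □

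### 8.2. Proof of Theorem 5.2

Since $R_n^\circ\le R_n$, it suffices to bound $R_n$ from above and $R_n^\circ$ from below.

*Upper bounds.* Use $\hat\xi^{\,\Gamma(s_n)}$, whose error is at most half the width of its band. Fix $\epsilon>0$. Take two members of $\mathcal C_n\cap\Gamma(s_n)$ and a point $x_0$. Evaluate their parameters at $x_0$, and arrange as before that $b\ge|a|$. The remainders below are uniform in these choices.

Suppose first that $b\ge(1+\epsilon)s_n^*$. Apply Proposition 3.1 with $s=(1+\epsilon)s_n^*$ and $\alpha'=\min(\alpha,1)$. As in (8.1),
$$\Delta(x_0)^{6+d/\alpha'}\le(\log n)^C\,n^{(1+\epsilon)^{-2}-1},$$
so $\Delta(x_0)=o(s_n^*)$.

Now suppose that $b<(1+\epsilon)s_n^*$. Take the constant frequency $t=1/\log n$ and a dyadic cube containing $x_0$ with side of order $t^{2/\alpha'}$. On this cube,
$$\Im\Psi_x(t)=t(p_bb-p_aa)+O(t^3).$$
So (4.2) gives $p_aa=p_bb+o(s_n^*)$, and in particular $a\ge(p_-/p_+)b-o(s_n^*)$.

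If $\tau>0$, this forces $a>0$ for large $n$, and hence $a\ge s_n$. Then $\tau'/(1+\epsilon)-o(1)\le a/b\le1$ and $p_b/p_a=a/b+o(1)$. It follows that
$$b-a\le\big(1+\epsilon-\tau'+o(1)\big)s_n^*,\qquad|p_a-p_b|\le p_+\Big(1-\frac{\tau'}{1+\epsilon}\Big)+o(1).$$
If $\tau=0$, the same inequalities follow from $a\ge\tau'b-o(s_n^*)$ and $|p_a-p_b|\le p_+-p_-$. Letting $\epsilon\downarrow0$ proves the upper bounds.

*Lower bounds.* We may assume $\tau<1$. Choose $\bar\rho,p_*,\epsilon>0$ such that
$$\frac1{1+\bar\rho}>\tau',\qquad(1+\bar\rho)p_-<p_*<p_+,\qquad\frac{1-\epsilon}{1+\bar\rho}>\tau.$$
Apply Proposition 3.2 for known scale with $\rho=\bar\rho$ and $b=(1-\epsilon)s_n^*$. For large $n$ both parameters belong to $\Gamma^\circ(s_n)$.

Since $S^2=(1-\epsilon)^{-2}\log n$, their squared Hellinger distance is $o(1/n)$. The total variation distance between the laws of the two samples therefore tends to zero. By the two-point inequality, each minimax risk is at least $1/2-o(1)$ times the corresponding gap. The gaps in $\mu$ and $p$ are
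$$(1-\epsilon)s_n^*\,\frac{\bar\rho}{1+\bar\rho}\qquad\text{and}\qquad(1+o(1))\,p_*\frac{\bar\rho}{1+\bar\rho}.$$
Let $\epsilon\downarrow0$ and $p_*\uparrow p_+$, and then let $1/(1+\bar\rho)\downarrow\tau'$. □

### 8.3. Proof of Theorem 6.1

The proof of Lemma 4.1 does not use Hölder smoothness, so it applies to the union of the classes. On its event we have $\hat\alpha\ge\alpha$. The true and the selected parameter functions then lie in $\mathcal H(\tilde\alpha,CL)$, where $\tilde\alpha=\max(\alpha_-,\alpha-1/\log n)$.

Smoothness enters the proof of Proposition 3.1 only through the Taylor and Markov bounds leading to (7.1) and (7.2), and these are uniform over $[\alpha_-,\alpha_+]$. Thus (8.1) holds with $\tilde\alpha$ in place of $\alpha$, and the error is at most $s^{-K}r_{n,\tilde\alpha}(s)$.

The exponents in $r_{n,\alpha}(s)$ are Lipschitz in $\alpha$. Their bases are at least $1/n$, and only bases below $1$ affect the minimum. Hence $r_{n,\tilde\alpha}(s)\le Cr_{n,\alpha}(s)$. The argument for known scale is identical. □
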